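\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{Universal Approximation by an ODENet and a ResNet:\\
A Short Proof with Explicit Design Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Aizawa, Kimura and Matsui that the
$(\alpha,\beta,\gamma)$-type ODENet of width $n+m$ uniformly approximates every
continuous map from a compact subset of $\R^n$ to $\R^m$. An explicit formula
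provides smooth design parameters for which the ODENet is exactly equal to an
approximating shallow network, and the formula is checked by substitution. The
theorem for the corresponding ResNet follows as well. The proof does not use the
original assumptions that $m\le n$, that the fixed weight matrix has rank $m$, and
that the activation function is locally Lipschitz. Nonzero rows and continuity
are enough.
\end{abstract}

\section{Introduction}

A residual network, or ResNet \cite{He}, updates its state by
$x^{(l+1)}=x^{(l)}+f^{(l)}(x^{(l)})$. Reading this update as an Euler step leads to
a differential equation $x'(t)=f(t,x(t))$, and the resulting map from input to
output is called an ODENet \cite{Chen}. A class of networks has the universal
approximation property (UAP) if it is dense among the continuous maps on a compact
set.

For networks with one hidden layer, the UAP was established by Cybenko
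\cite{Cybenko} for continuous sigmoidal activation functions, and by Leshno, Lin,
Pinkus and Schocken \cite{Leshno} for all continuous non-polynomial ones. Hanin and
Sellke \cite{Hanin} and Kidger and Lyons \cite{Kidger} exchanged width for depth,
using $n$ coordinates to store the input and $m$ coordinates to build up the output.
Aizawa, Kimura and Matsui \cite{AKM} proved the UAP for the
$(\alpha,\beta,\gamma)$-type ODENet \eqref{eq:ode} and ResNet \eqref{eq:res}, in which
the input evolves affinely and is read through a fixed matrix $A$. The later results
of Kimura, Matsui and Mizuno \cite{KMM} and of Zhou, Zhou and Yang \cite{Zhou}
concern other architectures, with trainable weights inside the activation function.
For \eqref{eq:ode}, the proof in \cite{AKM} is the only earlier one that we know.

That proof takes a shallow network close to the target and rewrites it with weight
matrices of full rank. It factors these as $AP^{(l)}$ with $\det P^{(l)}>0$ and joins
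the $P^{(l)}$ using the path-connectedness of $\mathrm{GL}^+(n,\R)$. It then mollifies
the path while keeping the determinant positive, and estimates the resulting error
by a Lipschitz bound.

In this paper, we keep the idea of \cite{AKM} of visiting the neurons of a shallow
network one after another in time, but need none of the steps just listed. A single
neuron involves only one row of $A$, so it can be reached by moving the state along a
straight line. We let the state rest there, switch on the output equation only during
the rest, and return along the same line. The motion therefore causes no error.
Table \ref{table} compares the two proofs.

\begin{table}[ht]
\centering
\caption{Two proofs of the UAP for the $(\alpha,\beta,\gamma)$-type ODENet}
\label{table}
\smallskip
\begin{tabular}{l|l|l}
References & \cite[Theorem 2.3]{AKM} & Theorem \ref{thm:ode}\\ \hline
Dimensions & $m\le n$ & any\\
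Matrix $A$ & rank $m$ & no zero row\\
Activation function & UAP, locally Lipschitz & UAP, continuous\\
Path of the state & from connectedness of $\mathrm{GL}^+(n,\R)$ & line segments\\
Smooth parameters & by mollifying the path & explicit\\
Shallow network & approximated & reproduced exactly\\ \hline
\end{tabular}
\end{table}

Section \ref{sec:main} contains the definitions, the theorems, one lemma and the
proofs. Section \ref{sec:conclusion} concludes the paper.

\section{Universal Approximation Theorems for ODENet and ResNet}\label{sec:main}

\subsection{Definition of the universal approximation property}

Fix $m,n\in\mathbb{N}$, $T>0$, a compact set $D\subset\R^n$, a matrix
$A\in\R^{m\times n}$ and a continuous function $\sigma:\R\to\R$. We write
$\bsig:\R^m\to\R^m$ for $\sigma$ applied to each component, $\odot$ for the
componentwise product, and $e_1,\dots,e_m$ for the standard basis of $\R^m$. Vectors
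carry the Euclidean norm, and $C(D)$ and $C(D;\R^m)$ carry the supremum norm.

\begin{definition}[UAP of an activation function]
The function $\sigma$ has the UAP on $D$ if the functions
$\xi\mapsto\sigma(c\cdot\xi+d)$, with $c\in\R^n$ and $d\in\R$, span a dense subspace
of $C(D)$.
\end{definition}

For example, every continuous non-polynomial function has the UAP on every compact
set \cite{Leshno}.

\subsection{Main Theorem for the ODENet}

\begin{definition}[$(\alpha,\beta,\gamma)$-type ODENet \cite{AKM}]
Let $S(D)$ be the set of maps $D\ni\xi\mapsto y(T)\in\R^m$ obtained by solving
\begin{equation}\label{eq:ode}
\left\{\begin{aligned}
x'(t)&=\beta(t)x(t)+\gamma(t), &\qquad x(0)&=\xi,\\
y'(t)&=\alpha(t)\odot\bsig(Ax(t)), & y(0)&=0,
\end{aligned}\right.
\end{equation}
where the design parameters $\alpha,\beta,\gamma$ are $C^\infty$ functions on $[0,T]$
with values in $\R^m$, $\R^{n\times n}$ and $\R^n$, respectively.
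\end{definition}

\begin{theorem}[UAP for the ODENet]\label{thm:ode}
If $A$ has no zero row and the continuous function $\sigma$ has the UAP on $D$, then
$S(D)$ is dense in $C(D;\R^m)$.
\end{theorem}

An $m\times n$ matrix of rank $m$ has no zero row, and a locally Lipschitz function is
continuous, so this contains \cite[Theorem 2.3]{AKM}. Since continuous functions are
dense in $L^p$ and $D$ has finite measure, we also recover \cite[Corollary 2.4]{AKM}.

\begin{corollary}
Under the same assumptions, $S(D)$ is dense in $L^p(D;\R^m)$ for $1\le p<\infty$.
\end{corollary}

\subsection{Main Theorem for the ResNet}

\begin{definition}[$(\alpha,\beta,\gamma)$-type ResNet \cite{AKM}]
Let $S_{\mathrm{res}}(D)$ be the set of maps $D\ni\xi\mapsto y^{(L)}\in\R^m$ given by
\begin{equation}\label{eq:res}
\left\{\begin{aligned}
x^{(l)}&=x^{(l-1)}+\beta^{(l)}x^{(l-1)}+\gamma^{(l)}, &\qquad x^{(0)}&=\xi,\\
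y^{(l)}&=y^{(l-1)}+\alpha^{(l)}\odot\bsig(Ax^{(l)}), & y^{(0)}&=0,
\end{aligned}\right.
\end{equation}
where $L\in\mathbb{N}$ and $\alpha^{(l)}\in\R^m$, $\beta^{(l)}\in\R^{n\times n}$,
$\gamma^{(l)}\in\R^n$ for $l=1,\dots,L$.
\end{definition}

\begin{theorem}[UAP for the ResNet]\label{thm:res}
Under the assumptions of Theorem \ref{thm:ode}, $S_{\mathrm{res}}(D)$ is dense in
$C(D;\R^m)$.
\end{theorem}

This contains \cite[Theorem 2.7]{AKM}.

\subsection{A lemma}

Starting from a row $a$ of $A$, our construction reaches every weight vector outside
the ray opposite to $a$. The lemma says that this ray can be omitted.

\begin{lemma}\label{lem}
Let $\sigma$ be continuous and have the UAP on $D$. For $a\in\R^n\setminus\{0\}$, put
$U(a):=\R^n\setminus\{\lambda a\mid\lambda\le0\}$. Then the closed linear span $W$ of the
functions $\sigma(c\cdot\xi+d)$, with $c\in U(a)$ and $d\in\R$, is $C(D)$.
\end{lemma}

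\begin{proof}
(i) Let $n\ge2$. Then $U(a)$ is dense in $\R^n$. Since $\sigma$ is uniformly continuous
on bounded sets, $W$ contains $\sigma(c\cdot\xi+d)$ for all $c$ and $d$, and the UAP
gives $W=C(D)$.

(ii) Let $n=1$, and suppose that $W\ne C(D)$. By the Weierstrass theorem there is a least
$k\ge0$ with $\xi^k\notin W$. For $\chi\in C_c^\infty(\R)$, consider the smooth function
$\rho(s):=\int_\R\sigma(s+r)\chi(r)\,dr$. If $c\in U(a)$, then $\rho(c\xi)$ belongs to
$W$, being a uniform limit of Riemann sums. By the minimality of $k$ and Taylor's
formula,
\[
W\ni\frac1{c^k}\Bigl(\rho(c\xi)-\sum_{0\le j<k}\frac{\rho^{(j)}(0)}{j!}(c\xi)^j\Bigr)
\longrightarrow\frac{\rho^{(k)}(0)}{k!}\,\xi^k
\]
uniformly on $D$ as $c\to0$ in $U(a)$. Hence
$0=\rho^{(k)}(0)=(-1)^k\int_\R\sigma\chi^{(k)}\,dr$ for every $\chi$. Thus the $k$-th
distributional derivative of $\sigma$ vanishes, and $\sigma$ is a polynomial of degree
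less than $k$ (zero if $k=0$). By the minimality of $k$ again, $W$ contains
$\sigma(c\xi+d)$ for all $c,d\in\R$, which contradicts the UAP.
\end{proof}

\begin{remark}
Extracting monomials from a smoothed activation function, as in (ii), is the method of
\cite{Leshno}; see \cite[Section 3]{Pinkus} for versions with restricted weights.

Part (ii) is used only for scalar inputs, and there it cannot be avoided. Indeed, for
$n=m=1$ we have $x(t)=p(t)\xi+q(t)$ with $p(t)=\exp\int_0^t\beta>0$, so $S(D)\subset W$
with $a=A$. The argument in \cite{AKM} misses this case. For $n=m=1$, its Lemma 2.9
would give $\sigma(-\xi)=w\sigma(c\xi+d)$ on $\R$ with $c>0$, which is false for
$\sigma(s)=\max(0,s)$.
\end{remark}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:ode}}

\begin{proof}
Let $F\in C(D;\R^m)$ and $\eta>0$. Applying Lemma \ref{lem} to each component of $F$ and
the corresponding row of $A$, we find
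\begin{equation}\label{eq:G}
G(\xi)=\sum_{l=1}^Lw_l\,\sigma(c_l\cdot\xi+d_l)\,e_{i_l}
\quad\text{with}\quad |G-F|<\eta\ \text{ on }D,
\end{equation}
where $w_l,d_l\in\R$, $c_l\in U(a_l)$, and $a_l$ denotes the $i_l$-th row of $A$. We show
that $G\in S(D)$.

The angle between $a_l$ and $c_l$ is less than $\pi$, so the bisector
$a_l/|a_l|+c_l/|c_l|$ has a positive inner product with both. Rescale it to a vector
$u_l$ with $a_l\cdot u_l=1$ and $\kappa_l:=c_l\cdot u_l>0$. The affine function
$g_l(z):=(c_l-a_l)\cdot z+d_l$ then satisfies, for $\xi\in\R^n$ and $s\in\R$,
\begin{align}
a_l\cdot\bigl(\xi+g_l(\xi)u_l\bigr)&=c_l\cdot\xi+d_l,\label{eq:id1}\\
g_l\bigl(\xi+s\,g_l(\xi)u_l\bigr)&=(1-s+\kappa_ls)\,g_l(\xi).\label{eq:id2}
\end{align}

Choose smooth functions $\varphi_1,\dots,\varphi_L:[0,T]\to[0,1]$ with pairwise disjoint
supports in $(0,T)$, such that $\varphi_l=1$ on a nonempty open interval $J_l$. Choose
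$\psi_l\in C_c^\infty(J_l)$ with integral $1$. Define the design parameters by
\begin{equation}\label{eq:param}
\alpha(t):=\sum_{l=1}^Lw_l\psi_l(t)\,e_{i_l},\qquad
\beta(t)z+\gamma(t):=\sum_{l=1}^L
\frac{\varphi_l'(t)\,g_l(z)}{1-\varphi_l(t)+\kappa_l\varphi_l(t)}\,u_l
\quad(z\in\R^n).
\end{equation}
They are smooth, since each denominator is at least $\min(1,\kappa_l)>0$. The first
equation of \eqref{eq:ode} is linear, and its unique solution is
\[
x(t)=\xi+\sum_{l=1}^L\varphi_l(t)\,g_l(\xi)\,u_l .
\]
Indeed, $x(0)=\xi$. On the support of $\varphi_l$ only the $l$-th terms are present, and
\eqref{eq:id2} with $s=\varphi_l(t)$ gives
$\beta(t)x(t)+\gamma(t)=\varphi_l'(t)g_l(\xi)u_l=x'(t)$. Outside the supports both sides
vanish.

For $t\in J_l$ we have $x(t)=\xi+g_l(\xi)u_l$. Therefore, by \eqref{eq:id1},
\[
y(T)=\sum_{l=1}^Lw_l\,e_{i_l}\int_{J_l}\psi_l(t)\,\sigma\bigl(a_l\cdot x(t)\bigr)\,dt
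=\sum_{l=1}^Lw_l\,\sigma(c_l\cdot\xi+d_l)\,e_{i_l}=G(\xi).\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:res}}

\begin{proof}
Take $G$ as in \eqref{eq:G}, and put $\Phi_0(\xi):=\xi$ and
$\Phi_l(\xi):=\xi+g_l(\xi)u_l$ for $l=1,\dots,L$. By \eqref{eq:id2} with $s=1$, the affine
map $\Phi_l$ has the inverse $z\mapsto z-\kappa_l^{-1}g_l(z)u_l$. As in \cite{AKM}, we let
each layer pass from one affine map to the next:
\[
\alpha^{(l)}:=w_le_{i_l},\qquad
\beta^{(l)}z+\gamma^{(l)}:=\Phi_l\bigl(\Phi_{l-1}^{-1}(z)\bigr)-z\quad(z\in\R^n).
\]
Then $x^{(l)}=\Phi_l(\xi)$ by induction, and \eqref{eq:id1} gives $y^{(L)}=G(\xi)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The UAP of the $(\alpha,\beta,\gamma)$-type ODENet and ResNet comes down to the
identities \eqref{eq:id1} and \eqref{eq:id2}. With them, both models reproduce exactly any
shallow network whose weights avoid the ray opposite to the corresponding row of $A$.

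For continuous $\sigma$, the two remaining assumptions are also necessary as soon as $D$
has two points. A zero row of $A$ makes a component of the output constant. Moreover, every
component of every output lies in the closed span of the functions $\sigma(c\cdot\xi+d)$,
because the state depends affinely on $\xi$. Hence density forces $\sigma$ to have the UAP
on $D$.

\end{document}
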